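# The Price of Adaptivity in Policy Smoothing with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy smoothing certifies a reinforcement learning (RL) agent by adding noise to its observations. It rests on the adaptive Neyman–Pearson lemma of Kumar, Levine and Feizi: with Gaussian noise, the certificate for a *static* adversary remains valid for an *adaptive* one. We determine how far this lemma extends to other noise. For every noise distribution, the static $\ell_2$ certificate holds against adaptive adversaries, up to an error $\zeta$ in probability, once its radius is divided by $O(\log^{1/4}(1/\zeta))$. This order is optimal, as we show with a two-step game with scalar observations. For $\ell_1$ budgets the optimal factor is $\Theta(\log^{1/2}(1/\zeta))$. Neither factor depends on the horizon or the dimension. We also characterize the lossless case for $\ell_2$ budgets. For symmetric noise satisfying a mild regularity condition, the static certificate is valid exactly when the score of the noise is normally distributed, and it is then the Gaussian certificate.

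## 1 Introduction

Randomized smoothing provides certificates for classifiers under many noise distributions and norms (Lécuyer et al., 2019; Cohen et al., 2019; Yang et al., 2020). To use these certificates in RL, one would like to treat the observations of an episode as one long input. The obstacle is that an RL adversary learns about earlier noise before choosing later perturbations. Kumar et al. (2022) proved that, for Gaussian noise, this information does not change the certificate. We ask how much of their theorem survives for other noise.

**Problem setup.** At step $i$ of a finite game, the agent's observation is offset by $\eta_i=\epsilon_i+\delta_i\in\mathbb R^d$. The noise vectors $\delta_i$ are independent with law $\mu$. The adversary chooses $\epsilon_i$ subject to $\sum_i\|\epsilon_i\|_q^q\le B^q$, where $1\le q<\infty$. A 0/1 function $h$ of the episode indicates success, for example that the total reward exceeds a threshold. We write $X$ for the episode without an adversary and $Y$ for the episode under attack.

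**Static vs. adaptive certificates.** For $p\in(0,1)$, the best certificate based on the clean success probability is

$$\mathsf{Cert}_{\rm ad}(p,B)=\inf\{\mathbb P[h(Y)=1]:\ \mathbb P[h(X)=1]\ge p\}.$$

The infimum is over all horizons, environment-policy pairs, functions $h$ and adversaries of budget $B$. We define $\mathsf{Cert}_{\rm st}(p,B)$ in the same way, but the adversary must fix the whole sequence $\epsilon$ after seeing only the initial state. This is the usual Neyman–Pearson certificate for a classifier with a random input, made uniform in the input length. Clearly $\mathsf{Cert}_{\rm ad}\le \mathsf{Cert}_{\rm st}$. Kumar et al. prove that, for $\mu=\mathcal N(0,\sigma^2I)$ and $q=2$,

$$\mathsf{Cert}_{\rm ad}(p,B)=\mathsf{Cert}_{\rm st}(p,B)=\Phi(\Phi^{-1}(p)-B/\sigma).\tag{1}$$

**Objective.** Define the *price of adaptivity* $\Gamma_q(\zeta)$ as the infimum of all $\Gamma$ such that

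$$\mathsf{Cert}_{\rm ad}(p,B)\ \ge\ \mathsf{Cert}_{\rm st}(p,\Gamma B)-\zeta\qquad\text{for all } d,\ \mu,\ p,\ B.$$

It is the factor of radius that must be given up to carry an arbitrary static certificate over to RL.

**Technical contributions.** Our main result is that, as $\zeta\to0$,

$$\Gamma_q(\zeta)=\Theta\big(\log^{1/(2q)}(1/\zeta)\big)\qquad\text{for }1\le q\le2 .$$

The lower bound (Theorem 2) uses an adversary that waits for a rare noise value and then selects the one perturbation that complements it. For the upper bound (Theorem 1), we reduce an arbitrary adaptive attack to a sequence of such rare events and build two static attacks from it. The first works well when the sequence has low entropy, and the second when it has high entropy. The entropy cancels in the product of the two guarantees, which gives the sharp exponent.

Finally, Theorem 3 identifies the symmetric noise distributions for which adaptivity is free. In particular, the static $\ell_2$ certificates for Laplace, logistic, Cauchy and Student noise are all invalid in RL.

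## 2 Prior Work

**Provably robust RL.** Wu et al. (2022) certify actions and rewards by smoothing. Mu et al. (2024) use $f$-divergences to treat further threat models, and Wang et al. (2025) train policies to enlarge the certificate (1). These works do not compare the optimal static and adaptive certificates for general noise.

**Privacy filters.** Equation (1) corresponds to fully adaptive composition for Gaussian differential privacy (Smith & Thakurta, 2022; Koskela et al., 2023). Tran et al. (2026) and Regehr et al. (2026) show that exact accounting fails for general mechanisms. They characterize the families for which it is valid for *every* privacy budget. This does not decide validity for the particular budget induced by a norm ball, which is the subject of Theorem 3.

Regehr et al. also bound the failure by inflating both privacy parameters, by a factor that grows logarithmically with the number of rounds. We keep the likelihood-ratio threshold fixed, inflate only the attack budget, and obtain matching bounds that do not involve the number of rounds. Like them, we view symmetric experiments as mixtures of randomized responses.

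**Adaptive hypothesis testing.** Adaptivity does not improve the error exponents of classical channel discrimination (Hayashi, 2009), although it can help with finitely many samples (Harrow et al., 2010). The closest upper bound to ours is due to Kazemi et al. (2025); see also Nuradha & Wilde (2025). They show that adaptivity saves at most a constant factor in samples when the Bayes error is at most $1/16$ of the smaller prior. In our notation this is the range $\Delta\ge15/16$, and Lemma 1(b) is their argument. We show that no constant factor holds for all $\Delta$, and that the correct factor is $\Theta(\sqrt{\log(e/\Delta)})$.

**Decoupling.** Our proof also uses the stopping argument of Hoffmann-Jørgensen (1974) and the idea of a decoupled tangent sequence (see de la Peña & Giné, 1999).

## 3 Preliminaries and Notations

We use the framework of Kumar et al. A system $\mathbf A$, containing the environment and the agent, emits tokens $\tau_i$ that may depend on the whole past. The adversary chooses $\epsilon_i$ after seeing $\tau_1,\eta_1,\dots,\tau_i$, and $h$ is any function of the tokens and offsets. A static adversary sees only $\tau_1$. Logarithms are natural. Unless stated otherwise, $c,C>0$ are absolute constants that may change from line to line.

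**Advantage.** For $K>0$, let $D_K(B)$ be the supremum of $\mathbb P[h(Y)=0]-K\,\mathbb P[h(X)=0]$ over games and adversaries of either class. The first token can select one of two games at random, so both certificates are convex in $p$. They are also nondecreasing. Convex duality gives, for each class,

$$1-\mathsf{Cert}(p,B)=\inf_{K>0}\{K(1-p)+D_K(B)\},\qquad D_K(B)=\sup_p\{1-\mathsf{Cert}(p,B)-K(1-p)\}.\tag{2}$$

Fixing all randomness other than the noise makes each $\epsilon_i$ a function of the earlier offsets. Let $P$ and $Q$ be the clean and attacked laws of the offsets under such a strategy, and let $\Lambda=\log(dQ/dP)$. By the classical Neyman–Pearson lemma, $D_K(B)$ is the supremum over strategies of the *advantage*

$$D_K(P,Q)=\int(dQ-K\,dP)_+=\mathbb E_Q\,\varphi(\Lambda),\qquad \varphi(x)=(1-Ke^{-x})_+ .$$

The function $\varphi$ is nondecreasing with values in $[0,1]$. Post-processing cannot increase the advantage.

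**Trees and lists.** A *symmetric experiment* outputs a magnitude $w\ge0$, which has the same law under $P$ and $Q$, and a sign. The sign is positive with probability $e^w/(1+e^w)$ under $Q$ and $1/(1+e^w)$ under $P$. Its log-likelihood ratio is therefore the signed magnitude.

Appendix E reduces Theorem 1 to a finite family of symmetric experiments, each with finitely many finite magnitudes and a positive cost. A *tree* is a finite adaptive strategy for running these experiments, and its cost is the largest total cost of a path. A *list* is a sequence of experiments fixed in advance, with repetitions allowed. In both cases $\Lambda=\sum_i\Lambda_i$, where $\Lambda_i$ is the log-likelihood ratio of step $i$. We use two facts, both under $Q$.

* **(F1)** In a list, given the magnitudes, the signs are independent and each is positive with probability at least $1/2$. So any sub-sum of $\Lambda$ is nonnegative with conditional probability at least $1/2$. Consequently, $\Lambda$ is at least the largest magnitude with conditional probability at least $1/4$.
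* **(F2)** Let $g\ge0$. For a possibly randomized tree of cost at most $n$, the value $\mathbb E_Q\prod_ig(\Lambda_i)$ lies between its minimum and its maximum over lists of cost at most $n$. This follows by backward induction.

## 4 Static Certificates in RL

### 4.1 An Adaptive Neyman–Pearson Lemma for Arbitrary Noise

Fix $K\ge1$ and a tree of cost at most $1$ with advantage $\Delta>0$. Put $L=\log(e/\Delta)$. We want a cheap list with advantage at least $\Delta$. The first lemma shows that advantage $c\Delta$ is enough. Proofs are in the appendix.

**Lemma 1 (Amplification).**
*(a) If a list has advantage $D$, then three copies of it have advantage at least $D+D(1-D)/12$.*
*(b) If $\Delta\ge15/16$, then some list of cost at most $6$ has advantage at least $\Delta$.*

To see how the tree earns its advantage, we tilt its paths to the probability measure $Q^*=\varphi(\Lambda)Q/\Delta$. At a node reached under $Q^*$, let $r$ be the ratio of the conditional probabilities of an outcome under $Q^*$ and $Q$. Fix an integer $N\ge1$, and call a step a *jump* if $r>N$.

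For a node $u$ entered by a jump, let $r(u)$ be that ratio and $x(u)$ the log-likelihood ratio of that step. For a node $v$, define

$$\nu_v(u)=\frac{Q^*[\text{the first jump after }v\text{ enters }u\mid v]}{r(u)} .$$

The measure $\nu_v$ has mass at most $1/N$. With $u_0$ the root, let

$$Z_k(y)=\sum_{u_1,\dots,u_k}\varphi\Big(y+\sum_{j=1}^kx(u_j)\Big)\prod_{j=1}^k\nu_{u_{j-1}}(u_j),\qquad Z_0(y)=\varphi(y).$$

**Lemma 2 (Reduction to Jumps).** *There is an absolute constant $c_0>0$ with the following property. For every $N$, there are $k\ge0$, $y\in\mathbb R$ and a list of cost at most $256N$ such that*

$$Q[\Lambda\ge y]\cdot Z_k(y)\ge c_0\,8^{-k}\Delta .$$

One list thus replaces all the steps that are not jumps, however many there are. A second list will replace the $k$ jumps and recover the factor $8^k$.

**Lemma 3 (Decoupling the Jumps).** *Suppose that $k\ge1$, that $Z_k(y)\ge c_08^{-k}\Delta$, and that $N\ge C\sqrt L$ for a sufficiently large absolute constant $C$. Then some list of cost at most $2N$ satisfies*

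$$\mathbb E_Q\,\varphi(y+\Lambda)\ge8^kZ_k(y).$$

The square root arises as follows. Repeating experiments $N$ times gains a factor of about $N$ per jump. The jumps fall into roughly $L$ classes according to their rarity. Let $H$ be the entropy of the sequence of classes. Committing to one sequence loses a factor $e^H$, while choosing each jump independently from its marginal law loses about $L^ke^{-H}$. One of these losses is at most $L^{k/2}$.

**Lemma 4 (General Adaptive Neyman–Pearson Lemma).** *Some list of cost at most $C\sqrt{\log(e/\Delta)}$ has advantage at least $\Delta$.*

**Theorem 1 (Robustness Transfer).** *For every probability measure $\mu$ on $\mathbb R^d$, every $q\in[1,\infty)$, all $p,\zeta\in(0,1)$ and all $B>0$,*

$$\mathsf{Cert}_{\rm ad}(p,B)\ \ge\ \mathsf{Cert}_{\rm st}\Big(p,\ \big(C\sqrt{\log(e/\zeta)}\big)^{1/q}B\Big)-\zeta .$$

Integrating over reward thresholds, as Kumar et al. do, turns this into a certificate for the expected total reward. The additive error is then $\zeta$ times the range of the reward.

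### 4.2 Tightness

**Theorem 2 (Lower Bound).** *There is $c>0$ such that, for every sufficiently large integer $R$, there are a positive continuous noise density on $\mathbb R$ and $p\in(0,1)$ with*

$$\mathsf{Cert}_{\rm ad}(p,3)\ <\ \mathsf{Cert}_{\rm st}\big(p,(c\sqrt R)^{1/q}\big)-e^{-16R}\qquad\text{for all }q\in[1,2].$$

*The adaptive attack that witnesses this has two steps.*

The static adversary here may use any number of steps. Taking $R=\lfloor\log(1/\zeta)/16\rfloor$ gives $\Gamma_q(\zeta)\ge c\log^{1/(2q)}(1/\zeta)$ for small $\zeta$, which matches Theorem 1. The order in Lemma 4 is therefore optimal as well.

### 4.3 When Adaptivity Is Free

Let $q=2$, and let the coordinates of the noise be independent with density $f$. The certificates then do not depend on $d$, because a $d$-dimensional step is a special case of $d$ scalar steps, and a scalar step is a special case of a $d$-dimensional one. Write $s=-f'/f$ for the score and $J=\mathbb E\,s(\delta)^2$ for the Fisher information.

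**Theorem 3 (Characterization).** *Let $f$ be even and positive, with $J<\infty$. Suppose that $f$ is continuously differentiable or that $\log f$ is Lipschitz. The following are equivalent:*

1. *$\mathsf{Cert}_{\rm ad}(p,B)=\mathsf{Cert}_{\rm st}(p,B)$ for all $p$ and $B$.*
2. *This equality holds for all $p$ along some sequence $B\downarrow0$.*
3. *$s(\delta)\sim\mathcal N(0,J)$.*

*When they hold, both certificates equal $\Phi(\Phi^{-1}(p)-B\sqrt J)$. If $f$ is also log-concave, they hold only when $f$ is Gaussian.*

Within this class, (1) is therefore the only certificate for which the adaptive Neyman–Pearson lemma is exact. Every other static certificate is invalid, for some $p$, at every sufficiently small budget.

## 5 Conclusion

Every static smoothing certificate that is uniform in the input length can be used in RL. The worst-case loss in radius is $\Theta(\log^{1/4}(1/\zeta))$ for $\ell_2$ budgets and $\Theta(\log^{1/2}(1/\zeta))$ for $\ell_1$ budgets. Among regular symmetric noise distributions, only the Gaussian $\ell_2$ certificate transfers without loss.

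The constant in Theorem 1 is large and we have not optimized it, so the theorem settles the order of the loss rather than providing a numerical certificate. The noise in Theorem 2 is purpose-built. We leave open the exact loss for specific distributions such as the Laplace, and the lower bound for $q>2$.

## Appendix A: Tightness (Proof of Theorem 2)

**The noise.** Put $w=1/(10R)$ and $\kappa=R^{-4}$. Let $b$ equal $1$ on $[-w,w]$, vanish outside $(-2w,2w)$, and be linear in between. Define densities

$$f_{x,a}(z)\ \propto\ \exp\Big(-|z|+\tfrac x2\big(b(z)-b(z-a)\big)\Big).$$

Call $[-w,w]$ the *peak* and $a+[-w,w]$ the *trough*. For $j=1,\dots,R$ we use two components:

* *opener* $j$, with $(x,a)=(10R-j,\ 1)$;
* *closer* $j$, with $(x,a)=(5R+j,\ 1+j/R)$.

The noise $\mu$ is the mixture that gives each component weight $\kappa e^{-x}$ and gives the remaining weight to $\mathcal N(0,R)$. We translate the components far enough from each other and from the origin that the troughs are disjoint and, on each trough, its own component supplies at least half of the mixture density.

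Under $f_{x,a}$, the peak has mass at least $2we^{x/2-w}/(2+4we^{x/2})\ge1/3$. The trough has at most $e^{-x}$ times the mass of the peak. Hence

$$\mu(\text{peak})\ge\kappa e^{-x}/3,\qquad \mu(\text{trough})\le2e^{-x}\mu(\text{peak}).$$

**The adaptive attack.** The agent fails if, for some $j$, the offset $\eta_1$ lies in the trough of opener $j$ and $\eta_2$ lies in the trough of closer $j$. The adversary plays $\epsilon_1=1$. It then plays $\epsilon_2=1+j/R$ if $\eta_1$ lies in the trough of opener $j$, and $\epsilon_2=0$ otherwise. Its budget is at most $3$. These shifts carry peaks onto troughs, so the attacked and clean failure probabilities $\beta$ and $\alpha$ satisfy

$$\beta\ge R\kappa^2e^{-15R}/9,\qquad \alpha\le4e^{-15R}\beta .$$

Set $p=1-\alpha$ and $K=e^\theta=e^{15R}/8$. We will show that every static $\epsilon$ with $\|\epsilon\|_q^q\le c\sqrt R$ has advantage at most $\beta/4$. By (2), static failure is then at most $K\alpha+\beta/4\le3\beta/4$. Since $\beta/4>e^{-16R}$ for large $R$, this proves the theorem.

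**Static attacks.** Such an $\epsilon$ has $\sum_i\epsilon_i^2\le c^2R$, and at most $M=4c\sqrt R$ of its steps have $|\epsilon_i|\ge1/2$. Reveal the mixture component of each noise sample, which can only increase the advantage. Under $Q$, given a component with density $f$, we have $\Lambda_i=\log f(z)-\log f(z+\epsilon_i)$ with $z\sim f$. For $f=f_{x,a}$,

$$\Lambda_i\le|\epsilon_i|+\tfrac x2\big(b(z)+b(z+\epsilon_i-a)\big),\qquad|\Lambda_i|\le51R^2|\epsilon_i| .$$

Call the component *matched* at step $i$ if $|\epsilon_i-a|<4w$. The Gaussian is never matched. A step can match only the $R$ openers or a single closer, and at most $M$ steps match anything. A matched component has $\Lambda_i\le x+3$.

For an unmatched $f_{x,a}$, at most one of the two bumps above is nonzero, so $\Lambda_i\le x/2+|\epsilon_i|$. It follows that

$$\mathbb E\,e^{3\Lambda_i/2}\le1+CR^4\epsilon_i^2\,e^{3x/4+3|\epsilon_i|/2}.$$

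Indeed, if $51R^2|\epsilon_i|>1$, this follows from the pointwise bound. Otherwise, use $\mathbb Ee^{-\Lambda_i}=1$ and the inequality $e^{3u/2}-1+\frac32(e^{-u}-1)\le Cu^2$ on $[-1,1]$.

We have $x\ge5R$ and $|\epsilon_i|\le\sqrt R$. So the excess terms, weighted by $\kappa e^{-x}$, sum to at most $\epsilon_i^2/R$. The Gaussian component has $\mathbb Ee^{3\Lambda_i/2}=e^{15\epsilon_i^2/(8R)}\le1+2\epsilon_i^2/R$ for small $c$. Thus

$$\mathbb E\big[e^{3\Lambda_i/2}\,\mathbf 1\{\text{unmatched}\}\big]\le1+3\epsilon_i^2/R,$$

and the product of these bounds over any set of steps is at most $2$.

A *configuration* specifies which steps draw a matched component and which components they draw. Consider one with $n$ such steps, and let $T$ be the sum of $x+3$ over them. By Markov's inequality applied to the other steps, the probability that it occurs and $\Lambda\ge\theta$ is at most

$$(\kappa e^3)^ne^{-T}\min\{1,\,2e^{-3(\theta-T)/2}\}\ \le\ 2e^{-\theta}\cdot(\kappa e^3)^ne^{-|T-\theta|/2}.$$

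We sum $(\kappa e^3)^ne^{-|T-\theta|/2}$ over configurations. There are at most $(MR)^n$ of size $n$.

* Those with $n\ge3$ contribute $O((MR\kappa)^3)=O(\kappa^2\sqrt R)$.
* For one opener and one closer, there are at most $M^2$ choices of steps, and the step determines the closer. The sum of $e^{-|T-\theta|/2}$ over the openers is $O(1)$. These contribute $O(M^2\kappa^2)$.
* All others have $T\le12R+6$ or $T\ge18R$, so $|T-\theta|\ge2R$. They contribute $O(e^{-R})$.

The advantage is therefore at most $Q[\Lambda\ge\theta]\le C\kappa^2e^{-15R}(c^2R+\sqrt R)$. This is at most $\beta/4$ when $c$ is small and $R$ is large. ∎

## Appendix B: Proof of Lemma 1

**(a)** Reversing all signs exchanges $P$ and $Q$, so the statistic $\Lambda$ of a list is itself a symmetric experiment. Given its magnitude $w$, it is a coin of bias $t=\tanh(w/2)$, with advantage

$$a=\big(1-(K+1)(1-t)/2\big)_+\le t.$$

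Thus $D=\mathbb Ea$. The majority of three coins of bias $t$ has bias $t+t(1-t^2)/2$. If $a>0$, its advantage is $a+(1-a)t(1+t)/2$. In every case its advantage is at least $g(a)=a+a(1-a)/2$.

Condition on the magnitudes of the three copies. Let their advantages be $a_1\ge a_2\ge a_3$, with mean $m$ and spread $\rho=a_1-a_3$. Keeping only the best copy gives at least $m+\rho/3$. Degrading all three to the smallest bias and taking the majority gives at least $g(a_3)$. This is at least $g(m)-\rho$, because $g'\le3/2$ and $m-a_3\le2\rho/3$.

Averaging the two options with weights $3/4$ and $1/4$ gives $m+m(1-m)/8$. Finally,

$$\mathbb E\,m(1-m)=D(1-D)-\operatorname{Var}(a)/3\ge\tfrac23D(1-D).$$

**(b)** Let $\xi=1-\Delta\in(0,1/16]$, and choose an event $A$ with $Q(A^c)+KP(A)=\xi$. Choose $\lambda\in(0,1/2]$ with $(\xi/K)^\lambda=\sqrt\xi$, so that $K^\lambda\le\xi^{-1/2}$. Hölder's inequality on $A$ and on $A^c$ gives

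$$\mathbb E_Qe^{-\lambda\Lambda}\le P(A)^\lambda+Q(A^c)^{1-\lambda}\le2\sqrt\xi .$$

By (F2), some list of cost at most $1$ satisfies the same bound. For six copies of it,

$$1-D_K=\mathbb E_Q\min\{1,Ke^{-\Lambda}\}\le K^\lambda(2\sqrt\xi)^6\le64\xi^{5/2}\le\xi .\qquad∎$$

## Appendix C: Proof of Lemma 2

Let $e^{-\psi(y)}$ be the maximum of $Q[\Lambda\ge y]$ over lists of cost at most $256N$. The function $\psi$ is nondecreasing, and it vanishes for $y\le0$ because the empty list is allowed. We begin with a rough comparison.

**Lemma C.** *Every randomized tree of cost at most $64N$ satisfies $\mathbb E_Qe^{\psi(\Lambda)/8}\le13$.*

*Proof.* Fix $z>0$. Suppose that every list of cost at most $64N$ has $Q[\Lambda\ge z]\le a$, where $a>0$. We claim that the tree has $Q[\Lambda\ge4z]\le12a$. We may assume $a<1/12$.

In any such list, (F1) shows that some partial sum reaches $z$ with probability at most $2a$, and that some single term reaches $z$ with probability at most $4a$. Let $\tilde\Lambda=\sum_i\min(\Lambda_i,z)$. Stop each time this truncated sum has risen by at least $z$ since the previous stop. Each rise is less than $2z$. Each further stop occurs with conditional probability at most $2a$, because a suffix of a list is a list. Hence $Q[\tilde\Lambda\ge2jz]\le(2a)^j$, and

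$$\mathbb E_Q(4a)^{-\tilde\Lambda/(2z)}\le\sum_{j\ge0}(2a)^j(4a)^{-j-1}=\frac1{2a}.$$

By (F2) this also holds for the tree, and Markov's inequality gives $Q[\tilde\Lambda\ge4z]\le8a$. Applying (F2) to $g(x)=\mathbf 1\{x<z\}$ shows that the tree has $\tilde\Lambda\ne\Lambda$ with probability at most $4a$. This proves the claim.

Repeating a list four times shows that any $a>e^{-\psi(4z)/4}$ is admissible. So the tree has $Q[\Lambda\ge y]\le12e^{-\psi(y)/4}$ for every $y$. Since $\Lambda$ takes finitely many values, $Q[\psi(\Lambda)\ge t]\le12e^{-t/4}$. Integrating proves the lemma. ∎

Now consider a path drawn from $Q^*$, with $k$ jumps. Let $S$ be the sum of $\Lambda_i$, and $W$ the sum of $\log r$, over the steps that are not jumps. At the node of step $i$, put

$$\tilde r=r\,\mathbf 1\{r\le N\},\qquad\pi_i=1-\mathbb E_Q\tilde r,\qquad e_i=\mathbb E_Q(\sqrt{\tilde r}-1)^2 .$$

These expectations are over that step's outcome, so $\pi_i$ is the conditional $Q^*$-probability of a jump. Let $E=\sum_ie_i$.

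**Step 1: $W$ controls $E$.** Give step $i$ the factor $1/2$ if it is a jump and $r^{-1/2}$ otherwise. Under $Q^*$, its conditional mean is $\mathbb E_Q\sqrt{\tilde r}+\pi_i/2=1-e_i/2$. Therefore

$$\mathbb E^*\big[2^{-k}e^{(E-W)/2}\big]\le1.\tag{3}$$

**Step 2: $E$ controls $\psi(S)$.** Let $n=64N$. At each step of the $Q^*$-path, draw $n$ independent $Q$-outcomes of the current experiment. If the step is not a jump, overwrite a uniformly chosen one of them with the path's outcome. Call this the *planted* process. Given the past, the resulting vector $(o_1,\dots,o_n)$ has density

$$G_i=\pi_i+\frac1n\sum_{l=1}^n\tilde r(o_l)$$

with respect to $n$ independent $Q$-outcomes. Since $(\tilde r-1)^2\le4N(\sqrt{\tilde r}-1)^2$, the conditional mean of $G_i$ in the planted process is

$$\mathbb E_QG_i^2=1+\operatorname{Var}_Q(\tilde r)/n\le1+e_i/16 .$$

Hence $\mathbb E_{\rm pl}\big[e^{-E/16}\prod_iG_i\big]\le1$.

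In the *reference* process, each vector consists of independent $Q$-outcomes. The path's outcome is then drawn from its planted conditional law given the vector and the past (or from $Q^*$ if $G_i=0$). This is a randomized tree of cost at most $64N$, and the planted process has density $\prod_iG_i$ with respect to it.

Let $\Lambda'$ be the total log-likelihood ratio of all the vectors. Lemma C gives $\mathbb E_{\rm pl}\big[e^{\psi(\Lambda')/8}/\prod_iG_i\big]\le13$. By Cauchy–Schwarz,

$$\mathbb E_{\rm pl}\,e^{\psi(\Lambda')/16-E/32}\le\sqrt{13}.$$

Given the whole path, the entries that were not overwritten form a list. By (F1), $\Lambda'\ge S$ with conditional probability at least $1/2$. Therefore

$$\mathbb E^*e^{\psi(S)/16-E/32}\le8.\tag{4}$$

**Step 3: choosing $k$ and $y$.** Apply Markov's inequality to (3) and (4). With $Q^*$-probability at least $1/2$, we have both $E\le W+k\log4+C$ and $2\psi(S)\le E+C$.

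The product of the ratios $r$ along a path is $\varphi(\Lambda)/\Delta$. So on this event, with $u_1,\dots,u_k$ the nodes entered by jumps,

$$\Delta\le C\,4^ke^{-2\psi(S)}\,\varphi\Big(S+\sum_jx(u_j)\Big)\prod_j\frac1{r(u_j)} .$$

For each integer $m\ge0$, let $y_m$ be the largest value of $S$ with $\lfloor\psi(S)\rfloor=m$, if there is one. Taking expectations and grouping paths by $(k,m)$ gives

$$\frac\Delta2\le C\sum_{k,m}4^ke^{-2m}Z_k(y_m)\le C\sum_{k,m}2^{-k}e^{-m}\Big[8^ke^{-\psi(y_m)}Z_k(y_m)\Big].$$

The weights $2^{-k}e^{-m}$ have a bounded sum, so some bracket is at least $c_0\Delta$. The list attaining $\psi(y_m)$ is the one required. ∎

## Appendix D: Proof of Lemma 3

Write $\operatorname{cost}(v,u)$ for the cost of the steps from $v$ to $u$. We first show that a list can imitate a single jump.

**Lemma D.** *Let $v$ be a node reached under $Q^*$, let $\gamma>0$, and let $1\le n\le N$ be an integer. There is a random list, of cost always at most $n\gamma$, such that every nondecreasing $g\ge0$ satisfies*

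$$\mathbb E_Q\,g(\Lambda)\ge\frac n{16}\sum_{u:\ \operatorname{cost}(v,u)\le\gamma}\nu_v(u)\,g(x(u)).$$

*Proof.* Simulate $Q^*$ from $v$ up to and including the first jump. Stop earlier at a leaf, or just before the cost would exceed $\gamma$. Record the experiments used. The list consists of $n$ independent such records, and its experiments are run afresh.

Fix $x$, and let $m=\nu_v\{u:\operatorname{cost}(v,u)\le\gamma,\ x(u)\ge x\}$. Call a fresh outcome a *hit* if it would be a jump at its node and its log-likelihood ratio is at least $x$. An outcome's $Q$-probability is its $Q^*$-probability divided by $r$, so one record has $m$ hits in expectation.

Given that the first hit of a record occurs at a node $v'$, the expected number of later hits is at most the mass of $\nu_{v'}$, which is at most $1$. So a record contains a hit with probability at least $m/2$. Since $nm\le1$, the list contains a hit with probability at least $1-e^{-nm/2}\ge nm/4$.

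A hit makes the largest magnitude at least $x$. By (F1), $Q[\Lambda\ge x]\ge nm/16$. Integrating over the level sets of $g$ proves the lemma. ∎

We will concatenate independent lists of this kind and apply Lemma D to one of them at a time. Any expected value obtained with a random list is attained or exceeded by one of its realizations.

**Labels.** Put $F(x)=\varphi(y+x)$ and $Z=Z_k(y)$. Normalize the summands of $Z$ to a probability law on $(u_1,\dots,u_k)$. Expectations and entropies below refer to this law.

A node determines its ancestors, so the law has transition probabilities $\kappa_j(u_j\mid u_{j-1})$. Define

$$x_j=x(u_j),\qquad g_j=\log\frac{\kappa_j(u_j\mid u_{j-1})}{\nu_{u_{j-1}}(u_j)},\qquad m_j=\lceil (g_j)_+\rceil,\qquad \gamma_j=\lceil k\operatorname{cost}(u_{j-1},u_j)\rceil .$$

The *label* of jump $j$ is $\lambda_j=(m_j,\gamma_j)$. By construction,

$$\nu_{u_{j-1}}(u_j)\ge e^{-m_j}\kappa_j(u_j\mid u_{j-1}),\qquad\sum_j\gamma_j\le2k,\qquad\sum_jg_j=\log\frac{F(\sum_jx_j)}Z .$$

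Each $\nu_v$ has mass at most $1$, so $\mathbb E(g_j)_-\le\mathbb Ee^{-g_j}\le1$. Thus $\mathbb Em_j\le\mathbb Eg_j+2$, and

$$\mathbb E\Big[\log F\Big(\sum_jx_j\Big)-\sum_jm_j\Big]\ge\log Z-2k.\tag{5}$$

Since $F\le1$, it follows that $\sum_j\mathbb Em_j\le\log(1/Z)+2k\le L+Ck$. A nonnegative integer random variable of mean $a$ has entropy at most $1+\log(1+a)$. By concavity,

$$H:=H(\lambda_1,\dots,\lambda_k)\ \le\ H_\Sigma:=\sum_jH(\lambda_j)\ \le\ k\log\big(C(1+L/k)\big).\tag{6}$$

We also need a fact about ranks. Let $x'$ be an independent copy of a real random variable $x$, and let $U=\mathbb P[x'\ge x\mid x]$ be the *upper rank* of $x$. Then $\mathbb P[U\le t]\le t$, and hence $\mathbb E\log U\ge-1$. Let $U_j$ be the upper rank of $x_j$ in its conditional law given $(u_{j-1},\lambda_j)$. Let $\bar U_j$ be its upper rank in its conditional law given only $\lambda_j$.

**First list: commit to one path.** Fix a path $(u_1,\dots,u_k)$ of positive probability. For each $j$, apply Lemma D with $v=u_{j-1}$, $\gamma=\gamma_j/k$ and $n=N$. The concatenation costs at most $2N$.

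In the $j$-th sum, keep only the nodes with label $\lambda_j$ and log-likelihood ratio at least $x_j$. This gives

$$\mathbb E_QF(\Lambda)\ge(N/16)^k\,F\Big(\sum_jx_j\Big)\prod_je^{-m_j}\,\mathbb P[\lambda_j\mid u_{j-1}]\,U_j .$$

Take logarithms and average over the path. Since $u_{j-1}$ determines the earlier labels, $\sum_jH(\lambda_j\mid u_{j-1})\le H$. By (5), the best path gives a value $V_1$ with

$$\log V_1\ge\log Z+k\log(N/16)-3k-H.\tag{7}$$

**Second list: use the marginals.** Suppose $k\le N$. Independently for each $j$, draw $v$ from the law of $u_{j-1}$ and apply Lemma D with $\gamma=1$ and $n=\lfloor N/k\rfloor\ge N/(2k)$. The concatenation costs at most $N$. Its value $V_2=\mathbb E_QF(\Lambda)$ satisfies

$$V_2\ge\Big(\frac N{32k}\Big)^k\,\mathbb E\Big[e^{-\sum_jm_j'}F\Big(\sum_jx_j'\Big)\Big],$$

where the pairs $(\lambda_j',x_j')$ are independent and each has the law of $(\lambda_j,x_j)$.

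For any path with label sequence $\lambda$, monotonicity gives

$$\mathbb E\Big[F\Big(\sum_jx_j'\Big)\Bigm|\lambda'=\lambda\Big]\ge F\Big(\sum_jx_j\Big)\prod_j\bar U_j .$$

Write $\mathsf p$ for the joint law of the labels and $\mathsf p_j$ for its marginals. Discarding the label sequences outside the support of $\mathsf p$, we obtain

$$V_2\ge\Big(\frac N{32k}\Big)^k\,\mathbb E\Big[\frac{\prod_j\mathsf p_j(\lambda_j)}{\mathsf p(\lambda)}\,e^{-\sum_jm_j}F\Big(\sum_jx_j\Big)\prod_j\bar U_j\Big].$$

Jensen's inequality and (5) now give

$$\log V_2\ge\log Z+k\log\frac N{32k}-3k+H-H_\Sigma.\tag{8}$$

**Combining the bounds.** If $k\le N$, add (7) and (8). The entropy $H$ cancels, and (6) gives

$$V_1V_2\ge Z^2\Big(\frac{N^2}{C(k+L)}\Big)^k\ge Z^2\Big(\frac{N^2}{C(N+L)}\Big)^k .$$

If $k>N$, then (6) and (7) give

$$V_1\ge Z\Big(\frac{N^2}{C(N+L)}\Big)^k.$$

Since $L\ge1$, the quantity $N^2/(C(N+L))$ is at least $64$ once $N/\sqrt L$ is large enough. In both cases, one of the lists has value at least $8^kZ$. ∎

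## Appendix E: Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** By Lemma 1(b), we may assume $\Delta<15/16$. Take $N=\lceil C\sqrt L\rceil$. Concatenate the list from Lemma 2 with the list from Lemma 3, using the empty list for the latter if $k=0$. Write $\Lambda^{(1)}$ and $\Lambda^{(2)}$ for their log-likelihood ratios. The cost is at most $258N$, and the advantage is at least

$$Q[\Lambda^{(1)}\ge y]\cdot\mathbb E_Q\,\varphi(y+\Lambda^{(2)})\ge c_0\Delta .$$

While the advantage is below $15/16$, Lemma 1(a) multiplies it by at least $1+1/192$ each time the list is tripled. A bounded number of triplings therefore brings it to $\Delta$. ∎

**Proof of Theorem 1.** Fix $K>0$ and an adaptive strategy of budget $B$ and horizon $t$. By (2), it suffices to find a static strategy, within the enlarged budget, whose advantage is smaller by at most $\zeta$.

*Symmetrization.* Follow each shift $a$ by an extra step with shift $-a$. This cannot decrease the advantage. The involution $(z_1,z_2)\mapsto(z_2+a,\,z_1-a)$ exchanges the clean and attacked laws of the pair of offsets. So the log-likelihood ratio of the pair, which is a sufficient statistic, is a symmetric experiment with magnitude in $[0,\infty]$. Give it cost $\|a\|_q^q/B^q$. Steps with $a=0$ only supply independent randomness and can be dropped.

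*Discretization.* Round each magnitude down to a grid $\{0,1/m,\dots,m\}$. Flip the sign with the probability needed to match the rounded magnitude. This is a post-processing. Conversely, the original magnitude can be resampled from the rounded one, because its law is the same under $P$ and $Q$. This reproduces the original experiment with total variation error $O(1/m)$ under both laws.

The strategy can therefore be simulated with rounded experiments, losing $O((1+K)t/m)$ in advantage. Choose $m$ so that this is at most $\zeta/2$. Fixing the auxiliary randomness suitably gives a finite tree of cost at most $1$ with no further loss.

*Removing adaptivity.* Suppose $K\ge1$. If the tree's advantage is at most $\zeta/2$, use the empty list. Otherwise, Lemma 4 matches it with a list of cost $n\le C\sqrt{\log(e/\zeta)}$. This list is a post-processing of a static attack with $\|\epsilon\|_q^q\le2nB^q$, as required.

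For $K<1$, use the identity $D_K(P,Q)=1-K+K\,D_{1/K}(Q,P)$. Exchanging $P$ and $Q$ only relabels the signs, so it maps trees to trees and lists to lists. The case $1/K>1$ then applies. ∎

## Appendix F: Proof of Theorem 3

We may take $d=1$. Constants in this section may depend on $f$. We use two standard facts about a location family with an absolutely continuous density and $J<\infty$ (Lehmann & Romano, 2005, Chapter 12).

* It is differentiable in quadratic mean: as $a\to0$,
$$\xi_a(z):=\sqrt{f(z-a)/f(z)}-1=a\,s(z)/2+o(|a|)\quad\text{in }L^2(\mu).$$
* If each of $t$ samples is shifted by $B/\sqrt t$, then $t^{-1/2}\sum_is(\eta_i)$ converges in law to $\mathcal N(BJ,J)$.

The implication (1)⇒(2) is trivial.

**(2)⇒(3). Step 1: linearization.** Fix any strategy of budget $B$ and work under $P$. Put $s_i=s(\eta_i)$, $\xi_i=\xi_{\epsilon_i}(\eta_i)$ and $\Pi_i=\prod_{j\le i}(1+\xi_j)$, so that $dQ/dP=\Pi_t^2$. For small $a$, we have $\|\xi_a\|_2\le C|a|$ and $|\mathbb E\xi_a|=\|\xi_a\|_2^2/2\le Ca^2$.

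Let $m=\|\max_i|\Pi_i-1|\,\|_2$, which is finite. Split $\Pi_i-1=\sum_{j\le i}\Pi_{j-1}\xi_j$ into a martingale and a drift. Doob's inequality gives $m\le C(B+B^2)(1+m)$, so $m=O(B)$. Apply the same decomposition to

$$\Pi_t-1-\tfrac12\sum_j\epsilon_js_j=\sum_j\Pi_{j-1}\big(\xi_j-\tfrac12\epsilon_js_j\big)+\tfrac12\sum_j(\Pi_{j-1}-1)\epsilon_js_j .$$

Its $L^2$ norm is at most $(o(B)+CB^2)(1+m)+CBm=o(B)$. Hence $dQ/dP=1+\sum_j\epsilon_js_j+o(B)$ in $L^1$, uniformly over strategies and horizons.

For $x\in\mathbb R$, define

$$V(x)=\sup\ \mathbb E\Big(\sum_iu_is_i-x\Big)_+,$$

where the supremum is over finite sequences with $\sum_iu_i^2\le1$ in which each $u_i$ depends only on the past. Define $U(x)$ in the same way with deterministic $u_i$. As $B\downarrow0$, the ratio $D_{1+Bx}(B)/B$ tends to $V(x)$ for adaptive adversaries and to $U(x)$ for static ones. By the duality (2), the second condition of the theorem gives $U=V$.

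**Step 2: static maximizers.** Let $G\sim\mathcal N(0,J)$ be independent of the $s_i$. Let $\mathcal S$ be the set of laws of

$$u_0G+\sum_{i\ge1}u_is_i,\qquad u_0\ge0,\quad u_1\ge u_2\ge\dots\ge0,\quad\sum_{i\ge0}u_i^2=1 .$$

By the symmetry of $s$ and Jensen's inequality, the definition of $U$ needs only nonnegative weights of norm exactly $1$. Every member of $\mathcal S$ is a limit in law of such finite sums. Conversely, every sequence of such sums has a subsequence converging to a member of $\mathcal S$. To see this, sort the weights, make each of them converge, and apply the central limit theorem to the vanishing remainder.

All these laws have variance $J$, so the functions $\mathbb E(\,\cdot-x)_+$ converge as well. Thus

$$U(x)=\max_{S\in\mathcal S}\mathbb E(S-x)_+.$$

Suppose a maximizer at $x$ is an independent sum $S=S'+\rho S''$, where $0<\rho<1$ and both $S''$ and $S'/\sqrt{1-\rho^2}$ lie in $\mathcal S$. An adaptive adversary can first generate an approximation to $S'$ and then choose a nearly optimal continuation. Therefore

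$$V(x)\ge\mathbb E\,\rho\,U\big((x-S')/\rho\big)\ge\mathbb E(S-x)_+=U(x).$$

Equality holds throughout. By continuity,

$$S''\text{ is a maximizer at every point of }(x-\operatorname{supp}S')/\rho.\tag{9}$$

**Step 3: one law is a maximizer everywhere.** The hypotheses on $f$ imply that the support of $s_1$ is either bounded or all of $\mathbb R$. If $s_1$ is a maximizer everywhere, there is nothing to prove. Otherwise, choose $x$ at which it is not, and take a maximizer at $x$.

If $u_0>0$, take $S'$ to be a Gaussian summand carrying half the variance of $u_0G$. It has full support, so (9) shows that $S''$ is a maximizer everywhere.

If $u_0=0$, then $u_1\ge u_2>0$. Take $S''=s_2$ and $\rho=u_2$. The support of $S'$ contains a translate of $u_1\operatorname{supp}s_1$. If $\operatorname{supp}s_1=\mathbb R$, then (9) contradicts the choice of $x$.

If instead the support has endpoints $\pm M$, then (9) makes $s_2$ a maximizer at two points at distance $2Mu_1/u_2\ge2M$. One of them, $z$, has $|z|\ge M$. But then

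$$\mathbb E(s_2-z)_+=(-z)_+<\mathbb E(G-z)_+,$$

which is again a contradiction. So some member of $\mathcal S$ is a maximizer everywhere.

Every $S\in\mathcal S$ satisfies

$$\int_{\mathbb R}\big[\mathbb E(S-x)_+-(-x)_+\big]\,dx=J/2.$$

One of these continuous integrands dominates all the others, so they all coincide. They determine the laws, and hence $s_1$ has the law of $G$.

**(3)⇒(1).** For a test $g:\mathbb R\to[0,1]$ that is not almost everywhere constant, put $m(a)=\mathbb Eg(\delta+a)\in(0,1)$. Then $m'(a)=\mathbb E[g(\delta+a)s(\delta)]$. Among tests of mean $m$, the absolute value of this expectation is largest for a threshold on $s$. Since $s(\delta)$ is Gaussian,

$$|m'|\le\sqrt J\,\Phi'(\Phi^{-1}(m)).$$

So $\Phi^{-1}\circ m$ is $\sqrt J$-Lipschitz. Thus, at every level, the best test between $\mu$ and its shift by $a$ is no more powerful than the best test between $\mathcal N(0,1/J)$ and $\mathcal N(a,1/J)$. By Blackwell's theorem (1953), the first pair is then a post-processing of the second.

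Every adaptive strategy can therefore be simulated with Gaussian noise of variance $1/J$ and the same budget. Equation (1) gives

$$\mathsf{Cert}_{\rm ad}(p,B)\ge\Phi(\Phi^{-1}(p)-B\sqrt J).$$

Conversely, take $\epsilon_i=B/\sqrt t$, let $h$ threshold $\sum_is(\eta_i)$, and let $t\to\infty$. The second standard fact shows that $\mathsf{Cert}_{\rm st}(p,B)$ is at most the same value.

**The log-concave case.** Here $s$ is nondecreasing. With $F$ the distribution function of $f$, a Gaussian score forces $s=\sqrt J\,\Phi^{-1}(F)$ almost everywhere. The function $f-\sqrt J\,\Phi'(\Phi^{-1}(F))$ is then locally absolutely continuous with derivative zero, and it vanishes at $-\infty$. Hence $(\Phi^{-1}\circ F)'=\sqrt J$, and $f$ is Gaussian. ∎
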